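# Efficient Spreads on a Secured Credit Line

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pierre, Villeneuve and Warin study a cash-constrained firm whose secured credit line carries an exogenous spread that increases with its debt. We ask which spread schedules are Pareto efficient between the bank and the shareholders, who respond through their dividend and default policies. Productive assets are fixed and an undrawn line costs nothing. In each of three natural classes of monotone schedules, we prove that every efficient schedule with positive bank profit has two tiers on the balances actually reached: a tranche free of any spread, then a single charge. The free tranche is empty if the line is undrawn at signing, if volatility is high, or if the bank's share is small. It is not empty if the line is drawn at signing, both parties receive a fixed part of the surplus, and volatility is low. In that case a constant rate wastes at least a multiple of $\sigma^2$, while the best convex schedule wastes an exponentially small amount. We compute the exponent and the limiting contract.

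*Keywords: credit line, performance pricing, dividend policy, singular control, contract design*

*JEL Classification numbers:* C61; G21; G35.

*MSC Classification numbers:* 91G50; 91G80; 93E20.

## 1 Introduction

Without financing frictions, the interest on a loan only moves value from borrower to lender. When the borrower cannot issue equity, as in Jeanblanc and Shiryaev [5] and Radner and Shepp [11], it also changes how the firm is run. Pierre, Villeneuve and Warin [8] show this for a secured credit line whose cost is a convex function of the amount drawn. Shareholders hoard cash to stay away from the line, and when the line is expensive they give up the firm before the credit limit is reached. Both reactions destroy value. The cost of the line is exogenous in [8], as it is in Bolton, Chen and Wang [3] and in the later papers [9] and [12].

Our purpose is to find the schedule that the two parties should sign. The closest result is due to Manso, Strulovici and Tchistyi [7]. In a trade-off model without liquidity constraints, they show that performance-sensitive debt brings earlier default and lower equity value than fixed-rate debt of the same market value. They explain its use by screening. Rates that rise with the balance also appear under hidden cash flows: see Tchistyi [15] and the preferential tranche in the mortgage of Piskorski and Tchistyi [10], to be compared with the constant rate of DeMarzo and Sannikov [4]. Sarkar and Zhang [13] give a rationale based on underinvestment.

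The no-investment model of [8] has neither private information nor an investment decision, so one might expect a constant rate to be efficient there. Among convex schedules, we prove that this is true for a line undrawn at signing and can fail for a drawn line. A charge on large balances hastens default, as in [7], but a charge on small balances induces cash hoarding. We show that this conflict is always settled by a two-tier schedule. Depending on the class of contracts, the upper tier is a penalty rate on the excess, a surcharge on the whole balance, or a fixed overdraft fee. The second form is the utilization fee of syndicated credit lines (Berg, Saunders and Steffen [2]).

Mathematically, the bank chooses the drift of a singular control problem, and its payoff depends on two free boundaries chosen by the shareholders. We use no concavity of this payoff or of the shareholders value, which can be convex-concave. The key step is Lemma 3: for every monotone schedule, the rate at which shareholder value turns into bank value is concave in a suitable scale. Counting sign changes then reduces the schedule to one atom. This last idea comes from the theory of Chebyshev systems [6], and its outcome recalls Arrow's deductible [1]. Differentiating the valuation equation, as we do in Lemma 3, is a classical device in dividend problems [14, 8].

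Section 2 presents the model. Section 3 states the results on the shape of efficient schedules, and Section 4 proves them. Section 5 treats low volatility. The Appendix solves the shareholders' problem for the nonsmooth schedules that we need.

## 2 The Model

We use the no-investment model of [8]. The firm has productive assets of size one, cash $M_t$, debt $L_t$ and book equity $X_t$, so that $1+M_t=X_t+L_t$. Cash flows are $\mu\,dt+\sigma\,dB_t$. Both parties discount at rate $r$, and cash earns $r-\delta$. As in [8, Proposition 1], the firm borrows only when it has no cash: $L_t=(1-X_t)^+$ and $M_t=(X_t-1)^+$.

**Assumption 1.** *We have $\mu>r>0$, $\sigma>0$ and $0<\delta\le r$. The interest paid on a balance $l\in[0,1]$ is $\alpha(l)=rl+s(l)$, where the schedule $s$ is bounded and nondecreasing, with $s(0)=0$.*

Schedules that agree almost everywhere are identified. Put
$$f(y)=s((1-y)^+),\qquad \pi(y)=\mu-r-f(y)-\delta(y-1)^+,\qquad m(y)=ry+\pi(y).$$
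The function $m$ is nondecreasing, and strictly increasing on $[0,1]$. Equity follows, in the weak sense,
$$dX_t=m(X_t)\,dt+\sigma\,dB_t-dZ_t,\qquad X_{0^-}=x.$$
The dividend process $Z$ is adapted, nondecreasing and right-continuous, with $\Delta Z_t\le X_{t^-}$. With $\tau=\inf\{t\ge0:X_t\le0\}$, the shareholders value is
$$v(x)=\sup_Z\mathbb E_x\int_{[0,\tau]}e^{-rt}\,dZ_t .$$
The loan is fully secured, so the bank's profit is the value of the spread,
$$P(x)=\mathbb E_x\int_0^\tau e^{-rt}s(L_t)\,dt,$$
computed under the shareholders' optimal policy, given in Proposition 1. We write $v_s$ and $P_s$ when the schedule must be named, and $v_0$ for the value when $s=0$. Counting the spread as a dividend shows that $v_s+P_s\le v_0$.

We consider three classes of schedules, $\mathcal C_1\subset\mathcal C_2\subset\mathcal C_3$.

| Class | Further condition on $s$ | Elementary schedule $e_\ell(l)$ | Charge above $\ell$ |
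|---|---|---|---|
| $\mathcal C_1$ | convex and Lipschitz | $(l-\ell)^+$ | rate on the excess |
| $\mathcal C_2$ | $s(l)/l$ nondecreasing | $l\,1_{\{l>\ell\}}$ | rate on the whole balance |
| $\mathcal C_3$ | none | $1_{\{l>\ell\}}$ | fixed fee per unit of time |

The class $\mathcal C_1$ contains all the schedules of [8]. Each class consists of the mixtures $\int e_\ell\,\nu(d\ell)$, where $\nu$ is a finite measure on $[0,1]$. Indeed, one takes for $\nu$ the Stieltjes measure of $s'$, $s(l)/l$ or $s$, extended by zero to $l<0$.

Fix a class $\mathcal C$ and the equity $x>0$ at signing. A schedule $s\in\mathcal C$ is *efficient* if $P_s(x)>0$ and no $\tilde s\in\mathcal C$ satisfies both $v_{\tilde s}(x)>v_s(x)$ and $P_{\tilde s}(x)>P_s(x)$. We also consider the bank's problem when shareholders must receive $w$:
$$\max\{P_s(x):\ s\in\mathcal C,\ v_s(x)\ge w\}.\tag{1}$$
The case $w\le x$ is that of an unconstrained monopolist.

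**Remark 1.** As in [8], the bank is paid only on drawn balances. Fees on an undrawn line and equity stakes are outside the contract space.

## 3 Model solution

### 3.1 Analytical characterization of the two claims

Let $\mathcal Lg=\frac{\sigma^2}{2}g''+mg'-rg$. Differential equations are understood almost everywhere, for functions with a locally Lipschitz derivative. Set $u(y)=v(y)-y$ and
$$\kappa=\frac2{\sigma^2},\qquad N=\frac{\mu-r}{r},\qquad \bar b=1+\frac{\mu-r}{\delta},\qquad J=\kappa r\bar b^{\,2}.$$
The following extension of [8, Theorem 1] is proved in the Appendix.

**Proposition 1.** *For every schedule, $v$ is $C^1$ and there are thresholds $0\le a<1<b<\bar b$ with the following properties.*

1. *We have $v(y)=y$ on $[0,a]$, $\mathcal Lv=0$ and $v'>1$ on $(a,b)$, and $v'=1$ on $[b,\infty)$. Moreover $\pi<0$ on $[0,a)$. It is optimal to liquidate when $X\le a$ and to pay out all equity above $b$.*
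2. *We have $v''(b)=0$, and $b$ is the only root of $ru=\pi$ in $[1,\infty)$.*
3. *A schedule that agrees with $s$ on $(0,1-a)$ has the same $a,b,v,P$.*
4. *If $s_n\to s$ boundedly and almost everywhere, then the thresholds converge, and $v_{s_n}\to v_s$ and $P_{s_n}\to P_s$ uniformly.*

On $(a,b)$ we have $\mathcal LP+f=0$, with $P(a)=P'(b)=0$. Define the deadweight loss $T$ by
$$v(y)+P(y)+T(y)=y+N.\tag{2}$$
Then $\mathcal LT+\delta(y-1)^+=0$, $T(a)=N$ and $T'(b)=0$. Therefore
$$T(y)=\mathbb E_y\Big[Ne^{-r\tau}+\int_0^\tau e^{-rt}\delta M_t\,dt\Big].\tag{3}$$
The two terms are the costs of termination and of hoarding. By (2), the equation $ru(b)=\pi(b)$ becomes
$$\delta(b-1)=r\big(P(b)+T(b)\big).\tag{4}$$

### 3.2 Efficient schedules

We say that $s$ is *two-tier with threshold $\ell$* if $s=\theta e_\ell$ on $(0,1-a)$ for some $\theta>0$ and $0\le\ell<1-a$. Balances above $1-a$ are never carried.

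**Theorem 1.** *Under Assumption 1, let $\mathcal C$ be one of the three classes and let $x>0$.*

- *Every efficient schedule is two-tier. Its threshold satisfies $\ell=0$ if $x\ge1$, and $\ell<1-x$ if $x<1$.*
- *For every $w<v_0(x)$, problem (1) has a solution, and all its solutions are efficient.*
- *If $s\in\mathcal C$ is not two-tier and $P_s(x)>0$, then both parties strictly prefer some two-tier schedule.*

**Theorem 2.** *In the setting of Theorem 1, let $x<1$. An efficient schedule has threshold $\ell=0$ if*
$$\sigma^2\ge\frac{2r\bar b^{\,2}}{\log(1+\delta/r)}\qquad\text{or}\qquad P(x)\le\frac{\delta Ne^{-J}}{r\bar b}\,\big(v(x)-x\big).$$

Pricing grids with several steps, and strictly convex schedules, are thus never efficient. In $\mathcal C_1$ and $\mathcal C_2$, a zero threshold means a constant rate $\alpha(l)=\lambda l$, which is the specification used in the figures of [8]. Theorem 3 below shows that positive thresholds do occur. The efficient convex schedule then has a kink. By Proposition 1, any strict improvement that it brings is also achieved by a smooth convex approximation.

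## 4 Solving the design problem

### 4.1 Properties of the valuation equation

**Lemma 1.** *Suppose that $g(y_0)=g'(y_0)=0$ and that $\mathcal Lg\ge0$ on an interval with endpoint $y_0$. Then $g\ge0$ and $(y-y_0)g'(y)\ge0$ on this interval. Both inequalities are strict for $y\neq y_0$ if $\mathcal Lg>0$.*

**Proof:** Let $\omega>0$ solve $\omega'=\kappa m\omega$. Then
$$(\omega g')'=\kappa\omega\,(rg+\mathcal Lg).\tag{5}$$
Two integrations from $y_0$ give a Volterra equation for $g$ with nonnegative kernel and source. Picard iteration shows that $g\ge0$. One integration of (5) gives the sign of $g'$, and the strict inequalities follow. $\diamond$

Fix a schedule and normalize $\omega(y)=\exp(-\kappa\int_y^bm)$. Let $\phi$ solve $\mathcal L\phi=0$ with $\phi(b)=1$ and $\phi'(b)=0$. By Lemma 1 applied to $\phi-1$, the function $\phi$ is decreasing on $[a,b]$. Put
$$\psi=v-a\phi/\phi(a).$$
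This is an increasing solution with $\psi(a)=0$ and $\psi'(b)=1$. By (5),
$$\omega(\psi'\phi-\psi\phi')=\omega(v'\phi-v\phi')=1.\tag{6}$$
The solution of $\mathcal Lg+h=0$ with $g(a)=g'(b)=0$ is therefore
$$g(x)=\kappa\int_a^b\psi(x\wedge y)\,\phi(x\vee y)\,\omega(y)h(y)\,dy.\tag{7}$$
In particular, for $a\le x\le1$,
$$P(b)=\kappa\int_a^1\psi\omega f\,dy,\qquad T(x)=N\frac{\phi(x)}{\phi(a)}+\kappa\delta\,\psi(x)\int_1^b(y-1)\,\omega\phi\,dy.\tag{8}$$

**Lemma 2.** *On $[a,b]$ we have $m+f\le r\bar b$ and*
$$u\le\psi\le v\le\bar b,\qquad 1\le v'\le1+J,\qquad \frac1{2+2J}\le\omega\phi\le1.$$
*Moreover $\int_a^1f\le r\bar b^{\,2}$ and $P(y)\le N(1+J)(y-a)$.*

**Proof:** The function $m+f$ is nondecreasing and equals $r\bar b$ at $\bar b$. Hence $v\le v(b)=m(b)/r\le\bar b$. Also $v\ge\psi\ge v-a\ge u$. The equation for $v$ gives
$$\kappa fv'-v''\le\kappa r\bar b\,v'.$$
Integrating from $y$ to $b$ and using $v'\ge1$, we obtain $\kappa\int_y^bf+v'(y)-1\le J$. This bounds both $v'$ and $\int_a^1 f$.

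The function $\rho=-\phi'/\phi\ge0$ satisfies $\rho'=\rho^2-\kappa m\rho-\kappa r$. The right side is positive whenever $\rho>(1+J)/\bar b$. Since $\rho(b)=0$, we must have $\rho\le(1+J)/\bar b$. By (6), $\omega\phi=1/(v'+v\rho)$, which gives the bounds on $\omega\phi$. Finally, (2) and (3) yield
$$P(y)\le N\big(1-\phi(y)/\phi(a)\big)\le N\int_a^y\rho.\qquad\diamond$$

With the thresholds held fixed, one more unit collected at state $y$ brings the bank $1-P'(y)$ and costs the shareholders $v'(y)$. Define
$$p=\frac{1-P'}{v'}=1+\frac{T'}{v'},\qquad z=\frac\psi\phi .$$
By (6), $z'=1/(\omega\phi^2)>0$.

**Lemma 3.** *There is a constant $C$ with $Ne^{-J}\le C\le N-P(b)$ such that, on $(a,1)$, $p$ is a strictly concave function of $z$ and $dp/dz>\kappa rC$.*

**Proof:** By (5), the derivative of $\omega(Tv'-T'v)$ is $\kappa\delta\omega v\,(y-1)^+$. This function therefore equals a constant $C$ on $[a,1]$, and $C\le T(b)\le N-P(b)$.

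Since $au'(a)=0$, identity (2) gives $aT'(a)=-aP'(a)\le0$. Hence $C\ge N\omega(a)v'(a)$. We also have $(\log\omega v')'=\kappa rv/v'\le\kappa r\bar b$ and $\omega(b)v'(b)=1$. It follows that $C\ge Ne^{-J}$.

On $(a,1)$, writing $p=1+\omega T'/(\omega v')$ and using (5), we find $p'=\kappa rC/(\omega v'^2)$. Thus
$$\frac{dp}{dz}=\kappa rC\Big(\frac{\phi}{v'}\Big)^2.\tag{9}$$
Now consider
$$W=\omega(v''\phi-v'\phi')=\kappa\omega\phi\,(rv-mv')-\omega v'\phi'.$$
This function has bounded variation. When it is differentiated with the help of (5), all terms cancel except the one containing the measure $dm$:
$$dW=-\kappa\,\omega\phi v'\,dm.$$
Since $v''(b)=\phi'(b)=0$, we have $W(b)=0$. Hence $W\ge0$ on $(a,b)$ and $W>0$ on $(a,1)$.

Because $(v'/\phi)'=W/(\omega\phi^2)$, the ratio $\phi/v'$ is nonincreasing on $[a,b]$ and strictly decreasing on $[a,1]$. It equals $1$ at $b$. Both claims now follow from (9). $\diamond$

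### 4.2 Shape of an efficient schedule

We index elementary schedules by the equity level $c=1-\ell$ and write $k_c(y)=e_{1-c}((1-y)^+)$. In the three classes, $k_c(y)$ is respectively
$$(c-y)^+,\qquad (1-y)1_{\{y<c\}},\qquad 1_{\{y<c\}}.$$
Let $\mathcal C^\Lambda$ be the convex set of schedules $f=\int k_c\,\nu(dc)$ with $\nu([0,1])\le\Lambda$. Efficiency in $\mathcal C^\Lambda$ is defined as in $\mathcal C$.

**Lemma 4.** *A schedule that is efficient in $\mathcal C^\Lambda$ at some $x>1$ is efficient in $\mathcal C^\Lambda$ at $1$.*

**Proof:** Let $\tau_1$ be the hitting time of $1$. Then $P(x)=P(1)\,\mathbb E_xe^{-r\tau_1}$, so $P(1)\ge P(x)>0$. Suppose that both parties strictly prefer $\tilde s$ at $1$.

Above $1$, the drift does not depend on the schedule. Shareholders facing $\tilde s$ can keep the barrier $b$ until $\tau_1$, so $v_{\tilde s}>v_s$ on $[1,\infty)$. Since $ru-\pi$ is increasing there, Proposition 1 gives $\tilde b<b$. Reflection at a lower barrier makes $\tau_1$ smaller, and therefore $P_{\tilde s}(x)>P_s(x)$. This contradicts efficiency at $x$. $\diamond$

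The next lemma gives a first-order condition without differentiating the free boundaries.

**Lemma 5.** *Let $f$ be efficient in $\mathcal C^\Lambda$ at $x\le1$. Put $\Gamma(y)=\psi(x\wedge y)\phi(x\vee y)$ and $\eta=\kappa r^2P(b)/\delta$. There are $\lambda_v,\lambda_a\ge0$ and $\lambda_b\in[0,\eta]$ such that the function*
$$H=\Gamma\,(p-\lambda_v)-\lambda_a\phi-\lambda_b\,\psi(x)\,\psi$$
*satisfies*
$$\int_a^1H\omega v'\,(\tilde f-f)\,dy\le0\qquad\text{for all }\tilde f\in\mathcal C^\Lambda.\tag{10}$$

**Proof:** Since $P(x)>0$, we have $a<x$, the function $f$ is not null on $(a,1)$, and $P(b)>0$. Fix $\tilde f$ and set
$$d=\tilde f-f,\qquad f_\varepsilon=f+\varepsilon d,\qquad \langle g\rangle=\kappa\int_a^1g(y)\,\omega(y) v'(y)\,d(y)\,dy.$$
An index $\varepsilon$ refers to the schedule $f_\varepsilon$.

*Step 1: fixed thresholds.* Let $\hat v_\varepsilon$ and $\hat P_\varepsilon$ be the values of the two claims under $f_\varepsilon$ when shareholders keep the thresholds $(a,b)$. They satisfy the same boundary conditions as $v$ and $P$, and
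$$\mathcal L(\hat v_\varepsilon-v)=\varepsilon d\,\hat v_\varepsilon',\qquad \mathcal L(\hat P_\varepsilon-P)=-\varepsilon d\,(1-\hat P_\varepsilon').$$
The operator (7) is bounded from $L^\infty$ to $C^1$. Up to terms $O(\varepsilon^2)$, we therefore have
$$\hat v_\varepsilon(x)=v(x)-\varepsilon\langle\Gamma\rangle,\qquad \hat P_\varepsilon(x)=P(x)+\varepsilon\langle\Gamma p\rangle,$$
$$\hat v_\varepsilon'(a)=v'(a)-\varepsilon\psi'(a)\langle\phi\rangle,\qquad \hat v_\varepsilon(b)=v(b)-\varepsilon\langle\psi\rangle.$$
By optimality, $v_\varepsilon\ge\hat v_\varepsilon$.

*Step 2: the shareholders' response.* Suppose that $\langle\phi\rangle<0$. For small $\varepsilon>0$ we have $\hat v_\varepsilon'(a)>1$, so $v_\varepsilon(y)>y$ just to the right of $a$. Hence $a_\varepsilon\le a$.

If $b_\varepsilon>b$, then Proposition 1 and the monotonicity of $u_\varepsilon$ give
$$\delta(b_\varepsilon-b)=r\big(u(b)-u_\varepsilon(b_\varepsilon)\big)\le r\big(v(b)-\hat v_\varepsilon(b)\big).$$
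In all cases, therefore,
$$(b_\varepsilon-b)^+\le\frac r\delta\,\varepsilon\langle\psi\rangle^++O(\varepsilon^2).\tag{11}$$

Let $Q_\varepsilon$ equal $P_\varepsilon$ on $[a,b_\varepsilon]$, and continue it beyond $b_\varepsilon$ as a solution of the same equation. Then $Q_\varepsilon-\hat P_\varepsilon$ solves $\mathcal L_\varepsilon g=0$ on $(a,b)$ and is nonnegative at $a$. Expand it on the two fundamental solutions of $\mathcal L_\varepsilon$ on $[a,b]$, normalized as $\phi$ and $\psi$. This gives
$$P_\varepsilon(x)\ge\hat P_\varepsilon(x)+Q_\varepsilon'(b)\big(\psi(x)+o(1)\big).$$
We have $Q_\varepsilon'(b_\varepsilon)=0$, and no spread is paid above $1$. By (5) and the continuity in Proposition 1,
$$Q_\varepsilon'(b)=\kappa r\int_{b_\varepsilon}^b\omega Q_\varepsilon=-\kappa r\,(b_\varepsilon-b)\big(P(b)+o(1)\big).$$
Combining these facts with (11), we obtain
$$P_\varepsilon(x)\ge P(x)+\varepsilon\big[\langle\Gamma p\rangle-\eta\,\psi(x)\langle\psi\rangle^+\big]+o(\varepsilon).$$

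*Step 3: separation.* As $\tilde f$ ranges over $\mathcal C^\Lambda$, the vectors
$$\big(\langle\Gamma p\rangle,\ \ \langle\Gamma p\rangle-\eta\psi(x)\langle\psi\rangle,\ \ -\langle\Gamma\rangle,\ \ -\langle\phi\rangle\big)$$
form a convex set. If all four coordinates of one of them were positive, Steps 1 and 2 would show that both parties strictly prefer $f_\varepsilon$. The set thus misses the open positive orthant. There is then a nonzero $\lambda\in[0,\infty)^4$ whose scalar product with each of these vectors is nonpositive.

Taking $\tilde f=0$ makes the last two coordinates positive, so $\lambda_1+\lambda_2>0$. Dividing by this sum gives (10), with $\lambda_b=\eta\lambda_2/(\lambda_1+\lambda_2)$. $\diamond$

**Proposition 2.** *Let $f$ be efficient in $\mathcal C^\Lambda$ at $x\le1$. Then $f=\theta k_c$ on $(a,1)$, with $\theta>0$ and either $c>x$ or $c=1$. If $rP(b)\le\delta C$, then $c=1$.*

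**Proof:** Let $H$ be given by Lemma 5. We have
$$\frac H\psi=\phi(x)(p-\lambda_v)-\frac{\lambda_a}z-\lambda_b\psi(x)\quad\text{on }(a,x],$$
$$\frac H\phi=\psi(x)\,(p-\lambda_bz-\lambda_v)-\lambda_a\quad\text{on }[x,1].\tag{12}$$
By Lemma 3, the first function is strictly increasing and the second is strictly concave in $z$. In particular $H$ has finitely many zeros. Inequality (10) with $\tilde f=0$ then shows that $H$ is positive somewhere. Consequently there are $a\le y_1<y_2\le1$, with $y_2>x$ or $y_2=1$, such that
$$H>0\ \text{ on }(y_1,y_2),\qquad H<0\ \text{ on }(a,y_1)\cup(y_2,1).\tag{13}$$

Put $R(c)=\int_a^1H\omega v'k_c\,dy$. This function is continuous and vanishes on $[0,a]$. Let $\nu$ be a measure of mass at most $\Lambda$ that represents $f$. By (10),
$$\int R\,d\nu\ge\Lambda\max R\ge\nu([0,1])\max R.$$
Hence $\nu$ is carried by the maximizers of $R$. Since $P(x)>0$, the measure $\nu$ charges $(a,1]$. It remains to show that $R$ has only one maximizer in $(a,1]$ and that this maximizer is at least $y_2$.

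In $\mathcal C_2$ and $\mathcal C_3$, the derivative $R'$ has the sign of $H$ on $(a,1)$. By (13), the only possible maximizer is $y_2$.

In $\mathcal C_1$, we have $R'(c)=\int_a^cH\omega v'$. This function starts from zero, decreases on $[a,y_1]$, increases on $[y_1,y_2]$ and decreases afterwards, each time strictly. We must have $R'(y_2)>0$, since otherwise $R<0$ on $(a,1]$. Thus $R'$ itself has the sign pattern (13), for an interval $(y_1',y_2')$ with $y_2'\ge y_2$. The only possible maximizer is $y_2'$.

Finally, if $rP(b)\le\delta C$, then $\lambda_b\le\eta\le\kappa rC$. By Lemma 3, the function (12) is increasing. Hence $y_2=1$ and $c=1$. $\diamond$

### 4.3 Existence and location of the threshold

**Proof of Theorem 1:** A schedule that is efficient in $\mathcal C$ is efficient in every $\mathcal C^\Lambda$ containing it. The first assertion therefore follows from Lemma 4 and Proposition 2.

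Let $w<v_0(x)$. When $s=0$, Proposition 1 gives $a=0$. By continuity, a small multiple of $e_0$ is feasible in (1) and gives the bank some profit $p_0>0$. Every solution of (1) is thus efficient.

Weak convergence of $\nu$ implies bounded almost everywhere convergence of $f$. By compactness and Proposition 1, problem (1) restricted to $\mathcal C^\Lambda$ has a solution. For large $\Lambda$, this solution gives the bank at least $p_0$ and is efficient in $\mathcal C^\Lambda$. By Lemma 4 and Proposition 2, it equals $\theta k_c$ on $(a,1)$, with $c\ge x'=x\wedge1$.

Since $P(x')\ge p_0$, Lemma 2 gives $x'-a\ge h$, where $h=p_0/(N(1+J))$. In each class $k_c(y)\ge(c-y)^+$. Using Lemma 2 again,
$$\theta h^2/2\le\int_a^1f\le r\bar b^{\,2}.$$
Thus $\theta$ is bounded independently of $\Lambda$. The schedule $\theta k_c$ has the same values as the solution, so the restricted maximum is constant for large $\Lambda$. It is then the maximum over $\mathcal C$.

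For the last assertion, $s$ is not efficient, so both parties strictly prefer some $\tilde s$. It suffices to solve (1) with $v_s(x)<w<v_{\tilde s}(x)$. $\diamond$

**Proof of Theorem 2:** By Proposition 2, we only need $rP(b)\le\delta C$. The first condition reads $e^{-J}\ge r/(r+\delta)$. Lemma 3 then gives
$$rP(b)\le r(N-C)\le\delta C.$$
For the second condition, the Markov property at the hitting time of $b$ and Lemma 2 give
$$P(x)\ge P(b)\,\psi(x)/\psi(b)\ge P(b)\,u(x)/\bar b.$$
Hence $rP(b)\le\delta Ne^{-J}\le\delta C$. $\diamond$

## 5 The Low-volatility Model

In this section we fix $x\in(0,1)$ and $w\in(x,x+N)$, and let $\sigma\to0$. The line is drawn at signing and each party is to receive part of the surplus $N$. By (2), a feasible schedule falls short of the bank's frictionless profit by
$$\Delta=x+N-w-P(x)=\big(v(x)-w\big)+T(x).$$
Problem (1) amounts to minimizing $\Delta$.

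### 5.1 The limiting contract

For $\theta\ge0$ and $c\in[x,1]$, the convex schedule $f(y)=\theta(c-y)^+$ has drift
$$m(y)=r(y+N)-\theta(c-y)^+\quad\text{on }[0,1].$$
Without noise, a firm that repays its debt and then distributes its earnings is worth
$$V(y)=(1+N)\exp\Big(-r\int_y^1\frac{dt}{m(t)}\Big)\ \text{ if }m(y)>0,\qquad V(y)=0\ \text{ otherwise}.$$
Explicitly, $V(y)=y+N$ on $[c,1]$, and
$$V(y)=(c+N)\big(m(y)^+/m(c)\big)^{r/(r+\theta)}\quad\text{on }[0,c].$$
When $\theta>0$, we have $V'>1$ at every $y<c$ with $m(y)>0$. So there is a unique $\bar a\in[0,1)$ such that $V(y)<y$ on $(0,\bar a)$ and $V(y)>y$ on $(\bar a,1]$. It depends continuously on $(\theta,c)$, and $m(\bar a)>0$ if $\bar a>0$.

For $c\in(x,1]$, the value $V(x)$ decreases from $x+N$ to $0$ as $\theta$ grows, strictly as long as it is positive. The equation $V(x)=w$ thus defines a continuous function $\theta(c)>0$. With $\theta=\theta(c)$, put
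$$A(c)=\int_{\bar a}^xm(y)\,dy,\qquad B(c)=2\int_c^1m(y)\,dy=2\mu(1-c)-r(1-c)^2.$$

**Theorem 3.** *Under Assumption 1, fix $x\in(0,1)$ and $w\in(x,x+N)$. The equation $A(c)=B(c)$ has a unique root $c^*$ in $(x,1)$, and the following holds as $\sigma\to0$.*

- *If $\theta_\sigma(l-\ell_\sigma)^+$ solves (1) in $\mathcal C_1$, with shortfall $\Delta_\sigma$, then*
$$\ell_\sigma\to1-c^*,\qquad\theta_\sigma\to\theta(c^*),\qquad\frac{\sigma^2}2\log\Delta_\sigma\to-B(c^*).$$
- *There is $K>0$ such that, for small $\sigma$, every feasible schedule $\theta e_0$ of any of the three classes has $\Delta\ge K\sigma^2$.*
- *In each class, for small $\sigma$, every solution of (1) has a positive threshold.*

We shall see that $A$ is the exponential rate of the termination cost and $B$ that of the hoarding cost. A wider free tranche reduces hoarding. It must be paid for by a steeper penalty, which makes termination more likely. The efficient contract equates the two rates.

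### 5.2 Proof of Theorem 3

**Lemma 6.** *The function $A$ is continuous, positive and strictly increasing on $(x,1]$, and $A(c)\to0$ as $c\downarrow x$.*

**Proof:** Continuity follows from that of $\theta(c)$ and $\bar a$. Positivity follows from $\bar a<x$.

Let $c<\tilde c$, with drifts $m$ and $\tilde m$. We have $\tilde m\le m$ on $[c,1]$, with strict inequality at $c$. Since $\int_x^11/\tilde m=\int_x^11/m$, we must have $\tilde m>m$ somewhere in $[x,c)$. The difference is affine on $[0,c]$, so $\tilde m>m$ on $[0,x]$.

Both values equal $w$ at $x$, and hence $\tilde V\ge V$ on $[0,x]$. Passing from $c$ to $\tilde c$ therefore does not increase $\bar a$, and $A(\tilde c)>A(c)$.

For every $\theta>0$ and $c\ge x$, the slope of $m$ on $[0,x]$ exceeds $\theta$, and $m(x)\le\mu$. Thus
$$\int_0^xm^+\le\frac{\mu^2}{2\theta}.\tag{14}$$
When $c=x$, we have $V(x)=x+N$ for all $\theta$. Hence $\theta(c)\to\infty$ as $c\downarrow x$, and (14) gives the limit. $\diamond$

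The function $B$ is strictly decreasing and $B(1)=0$. Lemma 6 therefore gives the existence and uniqueness of $c^*$. It also shows that $c^*$ is the only maximizer of $\min(A,B)$.

**Lemma 7.** *Let $\sigma_n\to0$ and $f_n(y)=\theta_n(c_n-y)^+$, where $(\theta_n,c_n)\to(\theta,c)$ in $[0,\infty)\times[x,1]$. Then $a_n\to\bar a$ and $v_n(x)\to\max(x,V(x))$. If moreover $c>x$ and $\theta=\theta(c)$, then*
$$\kappa_n^{-1}\log T_n(x)\to-\min\big(A(c),B(c)\big).$$

**Proof:** *Step 1: convergence.* The drifts are uniformly Lipschitz and converge uniformly. By Gronwall's lemma, the equity process, free or reflected at $1$, converges in probability to its noiseless version, uniformly on bounded time intervals.

Take $y\in(0,1]$ with $m(y)>0$. Reflection at $1$ is an admissible policy, so $\liminf v_n(y)\ge V(y)$. It follows that $\limsup a_n\le\bar a$. By (2), we also get $v_n(1)\to1+N$, and then
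$$\delta(b_n-1)=r\big(N-u_n(b_n)\big)\le r\big(N-u_n(1)\big)\to0.$$

Suppose that $a_n\to a'$ along a subsequence, and take $y\in(a',1]$ with $m(y)>0$. With probability tending to one, the optimal process reaches $1$ before $a_n$. The time it takes tends to $\int_y^11/m$. Hence $v_n(y)\to V(y)$, which forces $V(y)\ge y$. If $a'<\bar a$, this fails for $y$ slightly below $\bar a$.

Thus $a_n\to\bar a$, and $v_n\to V$ on $(\bar a,1]$. If $x\le\bar a$, we use $0\le u_n(x)\le u_n(y)$ and let $y\downarrow\bar a$ to obtain $v_n(x)\to x$.

*Step 2: the exponent.* Assume that $c>x$ and $\theta=\theta(c)$. We drop the index $n$, except on $c_n$ and $m_n$. Now $u(x)\to w-x>0$ and $J=O(\kappa)$. By (8) and Lemma 2,
$$T(x)=\kappa^{O(1)}\exp\Big(-\kappa\int_a^xm_n\Big)+\kappa^{O(1)}(b-1)^2.$$
The first term has exponent $-A(c)$. It remains to show that $\kappa^{-1}\log(b-1)\to-\int_c^1m$.

By (4) and (8),
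$$\delta(b-1)\ge\kappa r\int_a^1\psi\omega f.\tag{15}$$
Restrict the integral to $[c-2h,c-h]$, where $h>0$ and $c-2h>x$. On this interval $\psi f$ is bounded below for large $n$, and $\omega\ge\exp(-\kappa\int_{c-2h}^bm_n)$. Letting $n\to\infty$ and then $h\to0$ gives the lower bound.

The upper bound is immediate if $c=1$, so let $c<1$. By (5), $(\omega u')'=-\kappa\omega(\pi-ru)$. On $[c_n,b]$ we have $\pi-ru\ge\pi-\pi(b)\ge0$. On $[c_n,1]$, the middle term equals $\delta(b-1)$. Using $u'(b)=0$, $u'\le J$, and $\omega'\le\kappa\mu\omega$ on $[c_n,1]$, we obtain
$$J\omega(c_n)\ge\kappa\delta(b-1)\int_{c_n}^1\omega\ge\frac{\delta(b-1)}\mu\big(\omega(1)-\omega(c_n)\big).$$
Since $\omega(1)/\omega(c_n)=\exp(\kappa\int_{c_n}^1m_n)$, this is the required bound. $\diamond$

**Proof of the first assertion:** Lemma 7 with $\theta=0$ gives $v_0(x)\to x+N$. Theorem 1 therefore applies to (1) for small $\sigma$.

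Take $c=c^*$. By Lemma 7, the limit of $v(x)$ is above $w$ for slopes below $\theta(c^*)$, and below $w$ for slopes above it. By continuity in $\theta$, there are slopes tending to $\theta(c^*)$ for which $v(x)=w$ exactly. For these schedules $\Delta=T(x)$, and Lemma 7 gives
$$\Delta_\sigma\le\exp\big(-\kappa(B(c^*)+o(1))\big).\tag{16}$$

Now consider the solutions $(\theta_\sigma,c_\sigma)$, where $c_\sigma=1-\ell_\sigma>x$. By (8), Lemma 2 and (14),
$$\Delta_\sigma\ge\frac N{2+2J}\exp\Big(-\frac{\kappa\mu^2}{2\theta_\sigma}\Big).$$
In view of (16), $\theta_\sigma$ stays bounded. Let $(\theta,c)$ be a limit point.

Since $0\le v(x)-w\le\Delta_\sigma$, Lemma 7 gives $V(x)=w$. Hence $c>x$ and $\theta=\theta(c)$. Since $T(x)\le\Delta_\sigma$, Lemma 7 and (16) give $\min(A(c),B(c))\ge B(c^*)$. Therefore $c=c^*$. The inequality $T(x)\le\Delta_\sigma$ then shows that the exponent in (16) is exact. $\diamond$

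**Proof of the last two assertions:** For a schedule $\theta e_0$ of any class, $\theta(1-y)\le f(y)\le\theta$ on $(0,1)$. Put $D=x+N-w$. If $\theta\le rD/2$, then $P(x)\le D/2$ and $\Delta\ge D/2$.

Suppose that $\theta>rD/2$, and put $\xi=\kappa(b-1)$. On $[x,b]$ we have
$$\psi\ge w-x,\qquad\phi\ge1,\qquad\omega(y)\ge e^{-\kappa r\bar b(b-y)}.$$
For $1/\kappa<1-x$, restricting (15) to $[1-1/\kappa,1]$ gives
$$\delta\xi\ge\tfrac12\,r\theta\,(w-x)\,e^{-r\bar b(\xi+1)}.$$
Hence $\xi\ge\xi_0$, for some $\xi_0>0$ independent of $\sigma$ and $\theta$. The substitution $t=\kappa(b-y)$ in (8) now yields
$$\Delta\ge T(x)\ge\frac{\delta(w-x)}\kappa\int_0^{\xi_0}(\xi_0-t)\,e^{-r\bar bt}\,dt.$$
This proves the second assertion.

Each class contains $\mathcal C_1$, so by (16) its minimal shortfall is $o(\sigma^2)$. A solution with threshold zero would have the same values as some $\theta e_0$. This is impossible for small $\sigma$. $\diamond$

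**Remark 2.** Between the regimes of Theorems 2 and 3, Theorem 1 reduces the design problem to the two parameters $(\theta,\ell)$. We do not prove that the optimal pair is unique for fixed $\sigma$, nor that a single critical volatility separates the two regimes.

## 6 Appendix

### Proof of Proposition 1

We shoot backward from the dividend barrier, as in [8, Section 4]. For $\beta\in[1,\bar b]$, let $u_\beta$ solve
$$\mathcal Lu_\beta+\pi=0,\qquad u_\beta'(\beta)=0,\qquad ru_\beta(\beta)=\pi(\beta).$$
At any zero $y_0$ of $u_\beta'$, the function $g=u_\beta-u_\beta(y_0)$ satisfies $g(y_0)=g'(y_0)=0$ and $\mathcal Lg=ru_\beta(y_0)-\pi$. We shall apply Lemma 1 to $\pm g$. Recall that $\pi$ is nondecreasing on $[0,1]$ and strictly decreasing on $[1,\infty)$.

*Step 1: existence of thresholds.* Take $y_0=\beta$. For $\beta=1$, Lemma 1 gives $u_1\ge N$ on $[0,1]$. For $\beta>1$, it gives $u_\beta'>0$ on $[1,\beta)$. In particular $u_{\bar b}(1)<u_{\bar b}(\bar b)=0$.

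By continuity, $\min_{[0,1]}u_b=0$ for some $b\in(1,\bar b)$. Any minimizer $a$ satisfies
$$0\le a<1<b,\qquad u_b(a)=0,\qquad a\,u_b'(a)=0,\qquad u_b\ge0\ \text{ on }[a,1].\tag{17}$$

*Step 2: verification.* Let $(a,b)$ be any pair satisfying (17), and let $y_0\in[0,1)$ be a zero of $u_b'$. If $\pi(y_0+)\ge ru_b(y_0)$, Lemma 1 gives $u_b'(1)\le0$, which is false. Hence $\pi<ru_b(y_0)$ on $[0,y_0]$, and Lemma 1 gives $u_b'<0$ on $[0,y_0)$.

A zero in $(a,1)$ would therefore contradict (17), so $u_b'>0$ on $(a,b)$. If $a>0$, taking $y_0=a$ shows that $\pi<0$ on $[0,a]$.

Extend $u_b|_{[a,b]}$ by constants on both sides, call the result $U$, and put $\tilde v(y)=y+U(y)$. This function has a bounded Lipschitz derivative, with $\tilde v(0)=0$ and $\tilde v'\ge1$. Moreover,
$$\mathcal L\tilde v=\pi<0\ \text{ on }(0,a),\qquad\mathcal L\tilde v=0\ \text{ on }(a,b),\qquad\mathcal L\tilde v=\pi-\pi(b)<0\ \text{ on }(b,\infty).$$
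By the Itô–Meyer formula, for every policy the process
$$e^{-r(t\wedge\tau)}\tilde v(X_{t\wedge\tau})+\int_{[0,t\wedge\tau]}e^{-rq}\,dZ_q$$
is a nonnegative local supermartingale. Hence $v\le\tilde v$. Under reflection at $b$ and liquidation at $a$, this process is a martingale and $X$ is bounded. Thus $v=\tilde v$, which proves item 1.

The conditions at $b$ give $v''(b)=0$. The function $ru-\pi$ is strictly increasing on $[1,\infty)$, which proves item 2. Since $v$ determines $a$ and $b$, only one pair satisfies (17).

*Step 3: stability.* Conditions (17) involve $f$ only on $(a,1)$. This proves item 3.

Solutions of the Cauchy problems above depend continuously, in $C^1[0,\bar b]$, on their data and on $f\in L^1$. In item 4, every limit point $(a',b')$ of $(a_n,b_n)$ therefore satisfies the last three conditions of (17). By Step 1, these exclude $b'=1$ and then $a'=1$. Uniqueness gives $(a',b')=(a,b)$. The convergence of $v_{s_n}$ follows, and that of $P_{s_n}$ follows from (7). $\diamond$
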